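# Range related semantics of argumentation beyond finitary frameworks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An infinite abstract argumentation framework (AAF) may have no extension of maximal range. Tan, Zhu and Zhang proved that, on a finitary AAF, each of the graded conflict-free, admissible, complete and stable semantics has an extension of maximal range whenever it has an extension at all. This paper proves the same conclusion, for all parameters and all cardinalities, on *tame* AAFs. These are the AAFs in which the attackers of each argument can be separated from each ray of the underlying undirected graph by finitely many arguments. Finitary AAFs and AAFs on forests or rayless graphs are tame, and every argument of a tame AAF may have infinitely many attackers. Closure under reduced meets fails in this class, so a different method is developed. Among classes of graphs closed under topological minors, the result determines exactly those on which standard semi-stable extensions always exist. For stage semantics, we also allow exceptional arguments, provided that they form a dispersed set. Finally, we construct a countable planar AAF without a stage extension, which refutes a conjecture of Spanring, and we answer a question of Tan, Zhu and Zhang on graded preferred extensions negatively.

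## 1. Introduction

Dung's theory [8] evaluates conflicting arguments by selecting sets of them, called extensions. A stable extension accepts or attacks every argument, but need not exist. Stage and semi-stable semantics [16, 3] therefore ask only that the *range*, the set of arguments accepted or attacked, be maximal. On infinite AAFs even this can fail, and Caminada and Verheij [4] asked for conditions that guarantee existence.

The known general conditions restrict the number of attackers. An AAF is *finitary* if each argument has finitely many attackers. Weydert [17] proved that finitary AAFs have semi-stable extensions. Baumann and Spanring [1] gave another proof and treated stage semantics. Spanring [13, 14] showed that stage extensions still exist when finitely many arguments have infinitely many attackers, whereas one such argument can destroy all semi-stable extensions. Tan, Zhu and Zhang [15, Theorem 4] extended the finitary theorem to four range related semantics in the graded setting of Grossi and Modgil [9]. They bound each chain of ranges by a reduced meet modulo an ultrafilter and then apply Zorn's lemma.

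**Paper contribution and related work.** This paper replaces the condition on the number of attackers by a condition on their position in the graph. A set of arguments is *dispersed* if it can be separated from every ray by a finite set. An argument is *tame* if its set of attackers is dispersed, and *wild* otherwise. The contributions are the following.

- **(I)** Theorem 4 of [15] holds for every AAF whose arguments are all tame. Moreover, in such an AAF the range of every extension lies in a maximal range (Theorem 2). The earlier method does not apply, since a chain of ranges in a tame AAF may have no upper bound (Example 2).
- **(II)** Graded stage extensions exist whenever the wild arguments form a dispersed set (Theorem 3). This contains Spanring's result on finitely many arguments with infinitely many attackers.
- **(III)** Both results come from a metatheorem on local counting rules (Theorem 1). Tameness is exactly the condition under which all such rules admit maximal solutions, even after attacks are deleted (Proposition 1). A class of graphs closed under topological minors guarantees standard semi-stable extensions if and only if it omits the infinite fan (Theorem 4).
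- **(IV)** Spanring [14] conjectured that every planar AAF has a stage extension. We give a countable counterexample, which uses self-attacks (Theorem 5). We know of no earlier resolution.
- **(V)** Two questions of [15] are answered. Graded preferred extensions need not exist when $\ell>n\ge m$ (Theorem 6; see [15, Remark 3]). Without finitarity, self-defended sets, admissible sets and complete extensions need not be closed under reduced meets (Example 2; see [15, Section 8]).

Several tools have earlier sources. Dispersed sets are due to Jung [10]. Our induction on regions is a variant of Schmidt's rank for rayless graphs [12], which was applied to another local labelling problem in [2]. Local systems resemble the locally checkable labellings of [11]. The stepwise construction follows the pattern of omitting types arguments [5], and the use of ultrafilter limits follows [15].

**Paper overview.** Section 2 fixes the terminology. Section 3 proves the metatheorem, and Section 4 applies it to argumentation. Section 5 gives the converse results and the counterexamples. Section 6 summarizes.

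## 2. Preliminaries

We work in ZFC. The parameters $\ell,m,n,\eta$ are positive integers. The *standard situation* is $\ell=m=n=\eta=1$.

An AAF is a pair $F=\langle A,\to\rangle$, where $\to$ is a binary relation on a nonempty set $A$. For $a\in A$ and $E\subseteq A$, put
$$a^-=\{b\mid b\to a\},\qquad N_\ell(E)=\{a\mid |a^-\cap E|<\ell\},\qquad D^m_n(E)=N_m(N_n(E)).$$
The *range* of $E$ is $\operatorname{ran}(E)=E\cup\{a\mid |a^-\cap E|\ge\eta\}$.

**Definition 1** ([9, 15]). A set $E\subseteq A$ is

- *conflict-free* ($E\in\varepsilon_{cf}^{\ell}(F)$) if $E\subseteq N_\ell(E)$;
- *self-defended* if $E\subseteq D^m_n(E)$;
- *admissible* ($\varepsilon_{ad}^{\ell mn}$) if it is conflict-free and self-defended;
- *complete* ($\varepsilon_{co}^{\ell mn}$) if it is conflict-free and $E=D^m_n(E)$;
- *stable* ($\varepsilon_{stb}^{\ell mn}$) if it is conflict-free and $E=N_m(E)=N_n(E)$;
- *preferred* ($\varepsilon_{pr}^{\ell mn}$) if it is a maximal complete extension.

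The members of maximal range in $\varepsilon_{cf}^{\ell}(F)$, $\varepsilon_{ad}^{\ell mn}(F)$, $\varepsilon_{co}^{\ell mn}(F)$ and $\varepsilon_{stb}^{\ell mn}(F)$ form, respectively, $\varepsilon_{stg}^{\ell\eta}(F)$ (*stage*), $\varepsilon_{rra}^{\ell mn\eta}(F)$, $\varepsilon_{ss}^{\ell mn\eta}(F)$ (*semi-stable*) and $\varepsilon_{rrs}^{\ell mn\eta}(F)$. Maximality always refers to inclusion.

The *reduced meet* of sets $E_i$ ($i\in I$) modulo an ultrafilter $D$ over $I$ is $\{a\mid\{i\mid a\in E_i\}\in D\}$.

The *underlying graph* $G$ of $F$ is the simple graph on $A$ in which two distinct arguments are adjacent if one attacks the other. A *ray* is a one-way infinite path, and its subrays are its *tails*. The *infinite fan* consists of a ray and one further vertex, its apex, adjacent to all vertices of the ray.

For $R\subseteq A$, let $\partial R$ be the set of vertices outside $R$ with a neighbour in $R$. We call $R$ a *region* if $\partial R$ is finite. Cofinite sets, finite intersections of regions, and components of regions are regions.

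**Definition 2.** A set $X\subseteq A$ is *dispersed* if every ray has a tail in some region disjoint from $X$. An argument $a$ is *tame* if $a^-$ is dispersed, and *wild* otherwise. The AAF $F$ is *tame* if all its arguments are tame. For $X\subseteq A$, put
$$\widehat X=X\cup\bigcup\{s^-\mid s\in X\text{ is tame}\}.$$

**Lemma 1.**

a. Finite sets are dispersed. So are subsets and finite unions of dispersed sets.

b. If $Y$ is dispersed and $X\cap C$ is dispersed for every component $C$ of $G-Y$, then $X$ is dispersed.

c. Let $R$ be a region, $S\subseteq R$ finite, and $C_j$ ($j\in J$) the components of $G[R\setminus S]$. If each $X_j\subseteq C_j$ is dispersed, then so is $S\cup\bigcup_jX_j$.

d. If $Y$ is dispersed, then so is $\widehat Y$.

*Proof.* Clause (a) follows from the closure properties of regions. Clause (c) is (b) with $Y=S\cup\partial R$.

For (b) and (d), fix a ray and a connected region $R$ that contains a tail of it and misses $Y$. In (b), $R$ lies in one component of $G-Y$, so $X\cap R$ is dispersed. In (d), $\widehat Y\cap R$ is covered by the finitely many sets $s^-$ with $s\in\partial R$ tame, so it is dispersed. In either case, intersect $R$ with a region that contains a tail of the ray and misses this dispersed set. ∎

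**Lemma 2.** If $a$ is wild, then $G-a$ contains a ray $Q$ and disjoint finite paths $P_i$ ($i<\omega$), possibly trivial, each of which meets $Q$ exactly in its first vertex and ends in $a^-$. Hence $G$ contains a subdivision of the infinite fan with apex $a$.

*Proof.* Take a ray $Q$ such that every region containing a tail of $Q$ meets $a^-$. We may assume $a\notin Q$. Given finitely many paths, choose a finite set $S$ containing them and $a$ such that $Q-S$ is a tail. The component of $G-S$ containing this tail is a region, so it meets $a^-$. A shortest path from $Q$ to $a^-$ inside this component is the next path. ∎

**Example 1.** Finitary AAFs are tame by Lemma 1(a). By Lemma 2, every AAF whose underlying graph is rayless or a forest is tame. So is every AAF in which each argument with infinitely many attackers lies only on cycles of $G$ of bounded length, where the bound may depend on the argument.

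## 3. Local systems and their maximal labellings

This section fixes an arbitrary AAF $F$ with underlying graph $G$.

### 3.1. Induction on regions

**Definition 3.** A set $Z\subseteq A$ is *faithful* if, for every finite $S\subseteq A$, any two vertices of $Z$ joined by a path in $G-S$ are joined by a path in $G[Z]-S$. It is *closed* if it is faithful and $\widehat Z=Z$.

The sets $\emptyset$ and $A$ are closed, and so is the union of a chain of closed sets.

**Lemma 3.** Let $Z$ be faithful, let $Y\subseteq Z$ be dispersed, and let $\Phi$ be a property of regions $R$ with $\partial R\subseteq Z$. Suppose that $\Phi(R)$ holds in each of the following cases.

a. $R\cap Y=\emptyset$.

b. For some finite $S\subseteq R\cap Z$, every component of $G[R\setminus S]$ satisfies $\Phi$.

Then $\Phi(R)$ holds for every region $R$ with $\partial R\subseteq Z$.

*Proof.* Call such a region *bad* if $\Phi$ fails for it. A bad region $R$ meets $Y$, and $G[R\setminus S]$ has a bad component for every finite $S\subseteq R\cap Z$. If $R$ is bad and connected, then $G[R\cap Z]$ is connected, by faithfulness applied to $\partial R$.

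Suppose that a bad region exists. Choose a connected bad region $R_0$ and $v_0\in R_0\cap Z$. Given $R_k$ and $v_k\in R_k\cap Z$, choose a finite connected set $S_k\subseteq R_k\cap Z$ containing $v_k$ and a vertex of $Y$. Let $R_{k+1}$ be a bad component of $G[R_k\setminus S_k]$. It meets $Z$, and $G[R_k\cap Z]$ is connected. Hence some $v_{k+1}\in R_{k+1}\cap Z$ has a neighbour in $S_k$.

The sets $S_k$ are disjoint and connected, and consecutive ones are adjacent. So a ray runs through them in order. Let $R'$ be any region containing a tail of this ray. For large $k_0$, the connected set $\bigcup_{k\ge k_0}S_k$ misses $\partial R'$ and meets $R'$, so it lies in $R'$. Thus $R'$ meets $Y$. This contradicts the dispersedness of $Y$. ∎

An *envelope* is a dispersed set $Y$ such that every component of $G-Y$ is a region.

**Lemma 4.**

a. Every dispersed set is contained in an envelope.

b. Let $Z$ be faithful. Each envelope $Y$ can be assigned a dispersed set $L(Y)$ with the following property. If $Y_0\subseteq Y_1\subseteq\cdots$ are envelopes and $L(Y_k)\subseteq Y_{k+1}$ for all $k$, then $Z\cup\bigcup_kY_k$ is faithful.

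*Proof.* (a) Let $Y$ be dispersed. Let $\Phi(R)$ say that there is a dispersed $X$ with $Y\cap R\subseteq X\subseteq R$ such that all components of $G[R\setminus X]$ are regions. Apply Lemma 3 with $Z=A$. In its first case take $X=\emptyset$. In its second case take the union of $S$ and the sets obtained for the components, which is dispersed by Lemma 1(c). Then $\Phi(A)$ is the assertion.

(b) In each component $C$ of $G-Y$, choose a finite connected set $L_C$ that contains a neighbour of every vertex of $\partial C$, and contains a vertex of $Z$ if $C$ meets $Z$. The union $L(Y)$ of these sets is dispersed by Lemma 1(b).

Put $Y_\omega=\bigcup_kY_k$ and $Z'=Z\cup Y_\omega$. Let $S$ be finite, and let $Q$ be a path in $G-S$ with ends $u,u'\in Z'$. Choose $k$ such that $S\cap Y_\omega\subseteq Y_k$ and $u,u'\in Z\cup Y_k$. By splitting $Q$, we may assume that its inner vertices avoid $Z\cup Y_k$. If it has no inner vertex, or if both ends lie in $Z$, then its ends are joined in $G[Z']-S$.

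Otherwise the inner vertices lie in a component $C$ of $G-Y_k$, and one end, say $u$, lies in $\partial C$. The set $L_C\subseteq Y_{k+1}\setminus Y_k$ misses $S$. If $u'\in Y_k$, then $u'\in\partial C$, and $L_C$ joins $u$ to $u'$. If not, then $u'\in C\cap Z$, and $L_C$ joins $u$ to some $z\in Z$. The vertices $z,u'$ are then joined in $G-S$, and hence in $G[Z]-S$. ∎

### 3.2. Fundamental lemma

**Definition 4.** A *local system* on $F$ consists of a finite set $\Lambda$ of labels, a subset $\Lambda^+$, a positive integer $t$, and a *rule* $\rho_a\subseteq\Lambda\times\{0,\dots,t\}^\Lambda$ for each $a\in A$.

For a *labelling* $\lambda\colon A\to\Lambda$ and $U\subseteq A$, define the *count vector* $c_a(\lambda,U)$ by
$$c_a(\lambda,U)(i)=\min\bigl(t,\ |\{b\in a^-\cap U\mid\lambda(b)=i\}|\bigr)\qquad(i\in\Lambda).$$
The labelling is *valid on* $R$ if $(\lambda(a),c_a(\lambda,A))\in\rho_a$ for all $a\in R$. It is *valid* if it is valid on $A$. The *marked set* of a total or partial labelling $x$ is $M(x)=x^{-1}(\Lambda^+)$. A valid labelling is *maximal* if its marked set is maximal among those of valid labellings. A rule $\rho_a$ is *down-closed* if $(i,c)\in\rho_a$ and $c'\le c$ imply $(i,c')\in\rho_a$.

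Count vectors are compared and added coordinatewise, and all their sums are truncated at $t$. Infinite sums are therefore defined, and each is attained on a finite subfamily. The function $c_a(\lambda,\cdot)$ is additive on disjoint unions.

Validity on a region $R$ depends only on the labels on $R\cup\partial R$. The *type* of $\lambda$ at $R$ is the family $(\lambda(s),c_s(\lambda,R))_{s\in\partial R}$. There are finitely many types at each region, and only one at $A$.

**Definition 5.** A *demand* $\Theta$ is a set of pairs $(a,\Gamma)$ with $a\in A$ and $\Gamma\subseteq\Lambda$. A labelling $\lambda$ *meets $\Theta$ on $X$* if $\lambda(a)\in\Gamma$ whenever $(a,\Gamma)\in\Theta$ and $a\in X$.

The demand is *$(R,q)$-consistent* if, for every dispersed $X\subseteq R$, it is met on $X$ by a labelling that is valid on $R$ and has type $q$ at $R$. For $R=A$ we simply say *consistent*.

We write $+$ for the union of demands. A set $K\subseteq A$ is identified with the demand $\{(a,\Lambda^+)\mid a\in K\}$. A partial labelling $w$ is identified with $\{(a,\{w(a)\})\mid a\in\operatorname{dom}w\}$.

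The next lemma says that, once suitable marks are demanded, the labels on a dispersed set can be fixed without obstructing any further marks.

**Lemma 5 (Fundamental lemma).** Let $Y$ be dispersed, $R$ a region, and $\Theta$ an $(R,q)$-consistent demand. There are a dispersed set $H\subseteq R$ and a map $w\colon Y\cap R\to\Lambda$ such that:

a. $\Theta+H$ is $(R,q)$-consistent;

b. for every $K\supseteq H$, if $\Theta+K$ is $(R,q)$-consistent, then so is $\Theta+K+w$.

*Proof.* It suffices to verify (b) for dispersed $K\subseteq R$. Indeed, to test an arbitrary $K$ on a dispersed $X\subseteq R$, use $H\cup(K\cap X)$.

Apply Lemma 3 with $Z=A$, where $\Phi(R)$ is the assertion for all $q$ and $\Theta$. If $R\cap Y=\emptyset$, take $H$ and $w$ empty. Now let $S\subseteq R$ be finite, and suppose that the assertion holds for the components $C_j$ ($j\in J$) of $G[R\setminus S]$. Below, all sets denoted by the letter $K$ are dispersed subsets of $R$.

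Put $B=S\cup\partial R$, so that $\partial C_j\subseteq B$ for all $j$. Let $V$ be the finite set of $B$-indexed families of count vectors. For a labelling $\lambda$, put $v_j(\lambda)=(c_s(\lambda,C_j))_{s\in B}\in V$, and call
$$\Bigl(\lambda|_B,\ \sum_jv_j(\lambda)\Bigr)$$
its *profile*. The profile determines the type at $R$ and whether $\lambda$ is valid on $S$. Let $\Pi$ be the finite set of profiles that give type $q$ and validity on $S$.

For a demand $\Delta$, let $\Pi(\Delta)$ consist of those $\pi\in\Pi$ such that, for every dispersed $X\subseteq R$, some labelling valid on $R$ with profile $\pi$ meets $\Delta$ on $X$. Since $\Pi$ is finite, Lemma 1(a) shows that $\Delta$ is $(R,q)$-consistent if and only if $\Pi(\Delta)\ne\emptyset$.

Choose $K^\circ$ such that $\Pi(\Theta+K^\circ)$ is nonempty and as small as possible. Fix $\pi=(\beta,\sigma)$ in this set. Call $K$ *feasible* if $K\supseteq K^\circ$ and $\pi\in\Pi(\Theta+K)$. By the choice of $K^\circ$,
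$$K\supseteq K^\circ\text{ is feasible}\iff\Theta+K\text{ is }(R,q)\text{-consistent}.\tag{1}$$

For $v\in V$, put $q_j(v)=(\beta(s),v(s))_{s\in\partial C_j}$. Let $T_j(\Delta)$ be the set of $v\in V$ such that $v$ vanishes outside $\partial C_j$ and $\Delta$ is $(C_j,q_j(v))$-consistent. This set depends only on the part of $\Delta$ concerning $C_j$, and it shrinks as $\Delta$ grows.

**Claim 1.** We have $\pi\in\Pi(\Delta)$ if and only if $\beta$ meets $\Delta$ on $S$ and $\sigma=\sum_jv_j$ for some choice of $v_j\in T_j(\Delta)$.

Suppose that the latter condition holds, and let $X\subseteq R$ be dispersed. For each $j$, choose a labelling valid on $C_j$, of type $q_j(v_j)$, that meets $\Delta$ on $X\cap C_j$. Use it on $C_j$, and use $\beta$ on $B$. The resulting labelling has profile $\pi$, is valid on $R$, and meets $\Delta$ on $X$.

Conversely, suppose $\pi\in\Pi(\Delta)$. For each $j$, there are finitely many types $q'$ for which $\Delta$ is not $(C_j,q')$-consistent. One dispersed set $X_j\subseteq C_j$ witnesses all these failures. By Lemma 1(c), some $\lambda$ valid on $R$ with profile $\pi$ meets $\Delta$ on $S\cup\bigcup_jX_j$. Then $\beta$ meets $\Delta$ on $S$, and $v_j(\lambda)\in T_j(\Delta)$ for all $j$. This proves Claim 1.

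Write $T_j[K]$ for $T_j(\Theta+K)$.

**Claim 2.** There is a feasible $K^*$ such that $T_j[K]=T_j[K^*]$ for all feasible $K\supseteq K^*$ and all $j\in J$.

Let $V_0$ be the set of $v\in V$ that vanish in every coordinate in which $\sigma$ is less than $t$. Adding any family of members of $V_0$ to $\sigma$ gives $\sigma$. If $\sum_jv_j=\sigma$, then at most $t|B||\Lambda|$ of the $v_j$ lie outside $V_0$. By Claim 1, the set
$$J(K)=\{j\mid T_j[K]\cap V_0=\emptyset\}$$
therefore has at most $t|B||\Lambda|$ elements when $K$ is feasible. Choose a feasible $K'$ with $|J(K')|$ largest. Then $J(K)=J(K')$ for all feasible $K\supseteq K'$.

Choose $v_j\in T_j[K']$ with sum $\sigma$, and a finite $J_0\subseteq J$ such that $\sum_{j\in J_0}v_j=\sigma$ and $v_j\in V_0$ for all $j\notin J_0$. In particular, $J(K')\subseteq J_0$.

For $j\notin J_0$, consider the dispersed sets $K_j$ such that $K'\cap C_j\subseteq K_j\subseteq C_j$ and $T_j[K_j]$ meets $V_0$. The set $K'\cap C_j$ is one of them. Choose one with $|T_j[K_j]|$ least. The set $K''=K'\cup\bigcup_{j\notin J_0}K_j$ is dispersed by Lemma 1. It is feasible by Claim 1, using the old $v_j$ on $J_0$ and members of $V_0$ elsewhere.

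Let $K\supseteq K''$ be feasible and $j\notin J_0$. Since $J(K)\subseteq J_0$, the set $T_j[K]$ meets $V_0$. The choice of $K_j$ then gives $T_j[K]=T_j[K'']$. It remains to choose a feasible $K^*\supseteq K''$ with $\sum_{j\in J_0}|T_j[K^*]|$ least. This proves Claim 2.

Now fix $v_j\in T_j[K^*]$ with sum $\sigma$. Apply the induction hypothesis to $C_j$, the type $q_j(v_j)$ and the demand $\Theta+K^*$. It gives $H_j$ and $w_j$. Put
$$H=K^*\cup\bigcup_jH_j,\qquad w=\beta|_{Y\cap S}\cup\bigcup_jw_j.$$
The set $H$ is dispersed, and $v_j\in T_j[H]$ for all $j$. Claim 1 gives (a).

For (b), let $K\supseteq H$ be such that $\Theta+K$ is $(R,q)$-consistent. By (1), $K$ is feasible. Hence $\beta$ meets $\Theta+K$ on $S$, and $v_j\in T_j[K]$ for all $j$ by Claim 2. Clause (b) for $C_j$ gives $v_j\in T_j(\Theta+K+w)$. By Claim 1, $\pi\in\Pi(\Theta+K+w)$. ∎

### 3.3. Limits modulo an ultrafilter

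Lemma 5 will be applied transfinitely often. The next lemma preserves consistency at limit stages.

**Lemma 6.** Suppose that the rule of every wild argument is down-closed. Let $\Theta$ be a demand, and let $x$ be a partial labelling with closed domain $Z$. If $\Theta+x|_{\widehat I}$ is consistent for every finite $I\subseteq Z$, then $\Theta+x$ is consistent.

*Proof.* Fix a dispersed set $Y$. For each finite $I\subseteq Z$, the set $Y\cup\widehat I$ is dispersed. So there is a valid $\lambda_I$ that meets $\Theta$ on $Y$ and agrees with $x$ on $\widehat I$.

Take an ultrafilter $D$ over the finite subsets of $Z$ that contains $\{I\mid s\in I\}$ for each $s\in Z$. Let $c_s^*(U)$ be the value taken by $c_s(\lambda_I,U)$ for $D$-almost all $I$. The function $c^*_s$ is finitely additive. Every sum is attained on a finite subfamily, so for disjoint sets $U_j$ we have
$$\sum_jc_s^*(U_j)\le c_s^*\Bigl(\bigcup_jU_j\Bigr).\tag{2}$$

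For a region $R$ with $\partial R\subseteq Z$, let $\Phi(R)$ assert that there is a labelling $\mu$ such that:

- (i) $\mu$ is valid on $R$ and meets $\Theta$ on $Y\cap R$;
- (ii) $\mu$ agrees with $x$ on $\partial R$, on $R\cap Y\cap Z$, and on $R\cap s^-$ for every tame $s\in\partial R$;
- (iii) $c_s(\mu,R)\le c_s^*(R)$ for every $s\in\partial R$.

It suffices to prove $\Phi(A)$. We apply Lemma 3 to the dispersed set $Y\cap Z$.

If $R\cap Y\cap Z=\emptyset$, take $\mu=\lambda_I$, where $I\supseteq\partial R$ and $c_s(\lambda_I,R)=c_s^*(R)$ for all $s\in\partial R$.

Now let $S\subseteq R\cap Z$ be finite, and let $\mu_j$ witness $\Phi(C_j)$ for the components $C_j$ of $G[R\setminus S]$. Put $B=S\cup\partial R$. Let $\mu$ agree with $x$ on $B$ and with $\mu_j$ on each $C_j$. It agrees with $\mu_j$ on $\partial C_j$ as well, so (i) holds on each $C_j$.

If $s\in B$ has an attacker in $C_j$, then $s\in\partial C_j$. Hence $\mu$ agrees with $x$ on $s^-\cap(R\cup\partial R)$ for every tame $s\in B$, and (ii) holds. Moreover, (iii) for the components and (2) give
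$$c_s(\mu,R\setminus S)=\sum_jc_s(\mu_j,C_j)\le c_s^*(R\setminus S)\qquad(s\in B).\tag{3}$$

Choose $I\supseteq B$ such that $c_s(\lambda_I,U)=c_s^*(U)$ for all $s\in B$ and $U\in\{R,R\setminus S\}$. The labellings $\mu$ and $\lambda_I$ agree on $B$. So $\mu$ meets $\Theta$ on $Y\cap S$, and (3) yields (iii).

For $s\in S$, all attackers of $s$ lie in $B\cup(R\setminus S)$. Thus (3) also yields $c_s(\mu,A)\le c_s(\lambda_I,A)$. If $s$ is tame, equality holds, since both labellings agree with $x$ on $s^-$. If $s$ is wild, its rule is down-closed. In both cases $\mu$ satisfies the rule at $s$, which completes (i). ∎

We can now prove the metatheorem.

**Theorem 1.** Let $\lambda_0$ be a valid labelling of a local system on $F$. Suppose that one of the following holds.

a. The rule of every wild argument is down-closed. In particular, this holds if $F$ is tame.

b. Some dispersed set $P$ contains the marked set of every valid labelling.

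Then there is a maximal labelling $\lambda$ with $M(\lambda_0)\subseteq M(\lambda)$.

*Proof.* Restrict the rule of each argument in $M(\lambda_0)$ to labels in $\Lambda^+$. This preserves either hypothesis and the validity of $\lambda_0$. It now suffices to find a maximal labelling.

(a) Call a partial labelling $x$ *good* if:

- (G1) its domain is closed;
- (G2) $x$ is consistent;
- (G3) $x+M(\lambda)$ is consistent for every valid $\lambda$ with $M(x)\subseteq M(\lambda)$.

The empty labelling is good. Let $x$ be the union of a nonempty chain of good labellings. Its domain is closed, and for every finite $I\subseteq\operatorname{dom}x$, the restriction $x|_{\widehat I}$ is part of one member of the chain. Lemma 6, applied with $\Theta=\emptyset$ and with $\Theta=M(\lambda)$, shows that $x$ is good. By Zorn's lemma, some good $x$ has no proper good extension. Let $Z$ be its domain.

**Claim.** $Z=A$.

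Suppose $a\notin Z$. Start with the envelope $Y_0=\{a\}$ and the demand $\Theta_0=x$. Given an envelope $Y_k$ and a consistent $\Theta_k$, apply Lemma 5 with $R=A$. It gives a dispersed $H_k$ and a map $w_k\colon Y_k\to\Lambda$. The demand
$$\Theta_{k+1}=\Theta_k+H_k+w_k$$
is consistent. By Lemmas 1 and 4, choose an envelope $Y_{k+1}\supseteq\widehat{Y_k}\cup H_k\cup L(Y_k)$, where $L$ refers to $Z$.

Since all $\Theta_k$ are consistent, $x'=x\cup\bigcup_kw_k$ is a function. Since $H_k\subseteq Y_{k+1}$ and $\Theta_{k+2}$ is consistent, we have $H_k\subseteq M(x')$. The domain of $x'$ is closed by Lemma 4(b). For every finite subset $I$ of this domain, $x'|_{\widehat I}$ is part of some $\Theta_k$. So Lemma 6 gives (G2) for $x'$.

For (G3), let $\lambda$ be valid with $M(x')\subseteq K$, where $K=M(\lambda)$. The demand $\Theta_0+K$ is consistent because $x$ is good. Since $H_k\subseteq K$, Lemma 5(b) shows inductively that each $\Theta_k+K$ is consistent. By Lemma 6, so is $x'+K$. Thus $x'$ is a proper good extension of $x$, a contradiction. The claim follows.

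Next we check that $x$ is valid. If $s$ is tame, then by (G2) some valid labelling agrees with $x$ on the dispersed set $\{s\}\cup s^-$. So the rule at $s$ holds. If $s$ is wild, choose a finite $U$ with $c_s(x,U)=c_s(x,A)$. A valid $\lambda$ agreeing with $x$ on $\{s\}\cup U$ satisfies $c_s(x,A)\le c_s(\lambda,A)$. The rule at $s$ is down-closed, so it holds for $x$.

Finally, let $\lambda$ be valid with $M(x)\subseteq M(\lambda)$. Then $x+M(\lambda)$ is consistent by (G3). As $x$ is total, this forces $M(\lambda)\subseteq M(x)$. Hence $x$ is maximal.

(b) Apply Lemma 5 with $R=A$, $Y=P$ and $\Theta=\emptyset$. Some valid $\lambda$ meets $H+w$ on the dispersed set $H\cup P$. Let $\lambda'$ be valid with $M(\lambda)\subseteq M(\lambda')$. Then $H\subseteq M(\lambda')$, so $M(\lambda')+w$ is consistent. Since $M(\lambda')\subseteq P$, we obtain $M(\lambda')\subseteq M(w)\subseteq M(\lambda)$. ∎

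## 4. Graded range related semantics

The following is the main result of this paper.

**Theorem 2.** Let $F$ be a tame AAF, let $\ell,m,n,\eta$ be arbitrary, and let $\varepsilon\in\{\varepsilon_{cf}^{\ell},\varepsilon_{ad}^{\ell mn},\varepsilon_{co}^{\ell mn},\varepsilon_{stb}^{\ell mn}\}$. For every $E\in\varepsilon(F)$, some $E'\in\varepsilon(F)$ of maximal range satisfies $\operatorname{ran}(E)\subseteq\operatorname{ran}(E')$, and some maximal member of $\varepsilon(F)$ contains $E$. In particular:

a. $\varepsilon_{stg}^{\ell\eta}(F)\ne\emptyset$ and $\varepsilon_{rra}^{\ell mn\eta}(F)\ne\emptyset$;

b. $\varepsilon_{ss}^{\ell mn\eta}(F)\ne\emptyset$ and $\varepsilon_{pr}^{\ell mn}(F)\ne\emptyset$ whenever $\varepsilon_{co}^{\ell mn}(F)\ne\emptyset$;

c. $\varepsilon_{rrs}^{\ell mn\eta}(F)\ne\emptyset$ whenever $\varepsilon_{stb}^{\ell mn}(F)\ne\emptyset$.

*Proof.* Use labels $(e,u,r)\in\{0,1\}^3$, marked when $r=1$, and put $t=\max(\ell,m,n,\eta)$. At an argument, let $\#e$ and $\#u$ be the numbers of its attackers with $e=1$ and with $u=1$, truncated at $t$. Both are determined by the count vector. Impose at every argument the rules
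$$u=1\iff\#e<n,\qquad r=1\iff(e=1\text{ or }\#e\ge\eta),\qquad e=1\implies\#e<\ell.$$
Add the rule $e=1\Rightarrow\#u<m$ for admissible sets. Add $e=1\Leftrightarrow\#u<m$ for complete extensions. Add both $e=1\Leftrightarrow\#e<m$ and $e=1\Leftrightarrow\#e<n$ for stable extensions.

If $E$ is the set of arguments with $e=1$, then the bits $u$ and $r$ describe $N_n(E)$ and $\operatorname{ran}(E)$. So the valid labellings correspond bijectively to the members of $\varepsilon(F)$, and their marked sets are the ranges. Theorem 1(a) gives the assertion on ranges. For the assertion on maximal members, replace the rule for $r$ by $r=e$. ∎

Complete extensions exist in every AAF when $\ell\ge m$ and $n\ge m$ [15, Corollary 5]. Under these constraints, and in particular in the standard situation, every tame AAF therefore has a semi-stable extension.

Conflict-freeness is a down-closed rule. This allows wild arguments in the case of stage semantics.

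**Theorem 3.** If the wild arguments of $F$ form a dispersed set, then $\varepsilon_{stg}^{\ell\eta}(F)\ne\emptyset$ for all $\ell,\eta$. In particular, this holds if the arguments with infinitely many attackers form a dispersed set.

*Proof.* Let $W$ be the set of wild arguments. Use labels $(e,r)\in\{0,1\}^2$, marked when $r=1$, put $t=\max(\ell,\eta)$, and impose $e=1\Rightarrow\#e<\ell$ everywhere.

First impose the rule for $r$ from the preceding proof outside $W$, and impose $r=0$ on $W$. The rules on $W$ are down-closed, and the empty set gives a valid labelling. By Theorem 1(a), there is a conflict-free $E_0$ such that $K=\operatorname{ran}(E_0)\setminus W$ is maximal among the sets $\operatorname{ran}(E)\setminus W$ with $E$ conflict-free.

Next impose the rule for $r$ on $W$ instead, and impose $r=0$ outside $W$. On $K$, also require that $e=1$ or $\#e\ge\eta$. The set $E_0$ gives a valid labelling. By Theorem 1(b), among the conflict-free sets whose range contains $K$, some $E_1$ has $\operatorname{ran}(E_1)\cap W$ maximal.

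Let $E$ be conflict-free with $\operatorname{ran}(E)\supseteq\operatorname{ran}(E_1)$. The two ranges agree outside $W$ by the choice of $K$. They agree on $W$ by the choice of $E_1$. ∎

The next example shows that Theorem 2 cannot be obtained by applying Zorn's lemma to the ranges.

**Example 2.** In the standard situation, take arguments $a,v$ and $x_i,y_i,z_i$ ($i<\omega$), with attacks
$$x_i\leftrightarrow y_i,\qquad y_i\to z_i\to z_i,\qquad x_i\to v\to v,\qquad v\to a.$$
The underlying graph is a tree, so the AAF is tame. Each set
$$E_k=\{a\}\cup\{y_i\mid i<k\}\cup\{x_i\mid i\ge k\}$$
is complete and has range $A\setminus\{z_i\mid i\ge k\}$. These ranges form a chain with union $A$. A conflict-free set with range $A$ would contain every $y_i$ and some $x_i$, which is impossible. So the chain has no upper bound.

The reduced meet of the $E_k$ modulo a nonprincipal ultrafilter is $\{a\}\cup\{y_i\mid i<\omega\}$. This set does not defend $a$. Hence the self-defended sets, the admissible sets and the complete extensions all fail to be closed under reduced meets.

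## 5. More on tameness

### 5.1. Converse results

**Proposition 1.** The following are equivalent for an AAF $F$.

a. $F$ is tame.

b. On every AAF obtained from $F$ by deleting attacks, every local system with a valid labelling has a maximal labelling.

*Proof.* Deleting attacks creates no new rays and keeps every region a region. So it preserves tameness, and (a) implies (b) by Theorem 1.

Suppose that $a$ is wild. Take $Q=q_0q_1\cdots$ and $P_i$ from Lemma 2, and let $T$ be their union. Keep one attack for each edge of $T$, together with the attacks on $a$ from the last vertices of the $P_i$. Delete all other attacks.

The tree $T$ has maximum degree at most three. Colour it with four colours so that the neighbours of each vertex have distinct colours, and colour the other arguments arbitrarily. A label consists of a colour and a bit, and is marked if its bit is $1$. Let the rules prescribe the colours. A rule at a vertex of $T$ can then read the bit of each of its attackers separately. We can therefore require that:

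- the bit is $0$ outside $T$ and constant on each $P_i$;
- the bit of $q_k$ is at least the bit of $q_{k+1}$, for every $k$;
- some attacker of $a$ has bit $0$.

The marked sets of valid labellings are exactly the finite initial segments of $Q$ together with the paths $P_i$ attached to them. None is maximal. ∎

A class of graphs is *closed under topological minors* if it contains every graph of which some subdivision is a subgraph of a member.

**Theorem 4.** Let $\mathcal G$ be a class of graphs closed under topological minors. The following are equivalent.

a. The infinite fan does not belong to $\mathcal G$.

b. Every AAF with underlying graph in $\mathcal G$ is tame.

c. Every AAF with underlying graph in $\mathcal G$ has a standard semi-stable extension.

*Proof.* Lemma 2 gives (a)$\Rightarrow$(b), and Theorem 2 gives (b)$\Rightarrow$(c). For (c)$\Rightarrow$(a), we place an example of the kind found by Spanring [13] inside the infinite fan. Take arguments $v$ and $a_i,b_i,c_i,d_i$ ($i<\omega$), with attacks
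$$a_i\leftrightarrow b_i\to c_i\to d_i\to a_{i+1},\qquad d_i\to d_i,\qquad b_i\to v\to v,\qquad v\to a_0.$$
The underlying graph is a subgraph of the infinite fan with apex $v$.

Let $E$ be admissible. If $d_i\in\operatorname{ran}(E)$, then $c_i\in E$. Self-defence gives $c_j\in E\Rightarrow a_j\in E$ and $a_{j+1}\in E\Rightarrow c_j\in E$. So if infinitely many $d_i$ lie in the range, then all $a_j$ lie in $E$. Defending $a_0$ against $v$ then requires some $b_j\in E$, contrary to conflict-freeness. Hence $\operatorname{ran}(E)$ contains only finitely many $d_i$.

For each $k$, the set $\{a_i,c_i\mid i<k\}\cup\{b_i\mid i\ge k\}$ is complete and has range $A\setminus\{d_i\mid i\ge k\}$. For large $k$, this range properly contains $\operatorname{ran}(E)$. So there is no semi-stable extension. ∎

### 5.2. A planar framework without a stage extension

By Theorem 3, a single wild argument cannot destroy all stage extensions. We now show that wild arguments arranged along an infinitely branching tree can do so in the plane.

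**Theorem 5.** There is a countable AAF with planar underlying graph that has no stage extension in the standard situation.

*Proof.* We use the familiar translation of clauses into attack graphs (cf. [6]), allowing infinite clauses. Each variable $p$ gives two mutually attacking arguments $p$ and $\bar p$. Each clause gives a self-attacking argument that is also attacked by its literals.

The conflict-free sets are the consistent sets of literals. Each lies in a total assignment, whose range consists of all literals and the clauses it satisfies. It therefore suffices to give clauses such that the graph is planar and no assignment satisfies a maximal set of them.

For each finite sequence $\sigma$ of natural numbers, take variables $s_\sigma$ and $y_{\sigma,k}$ ($k<\omega$). Write $\sigma i$ for $\sigma$ followed by $i$. The clauses, for $i,k<\omega$, are
$$\begin{aligned}
\mathsf b_\sigma&=\textstyle\bigvee_k y_{\sigma,k},\\
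\mathsf c_{\sigma,k}&=\bar y_{\sigma,k}\vee y_{\sigma,k+1},\\
\mathsf d_{\sigma,2i}&=\bar y_{\sigma,2i}\vee\bar y_{\sigma,2i+1}\vee s_\sigma,\\
\mathsf d_{\sigma,2i+1}&=\bar y_{\sigma,2i+1}\vee\bar y_{\sigma,2i+2}\vee\bar s_{\sigma i},\\
\mathsf e_{\sigma,i}&=\bar s_{\sigma i}\vee s_\sigma.
\end{aligned}$$
Let $B_\sigma$ consist of $\mathsf b_\sigma$ and all $\mathsf c_{\sigma,k}$ and $\mathsf d_{\sigma,k}$. The variables $y_{\sigma,k}$ occur only in $B_\sigma$.

**Claim 1.** The underlying graph is planar.

Let $G_\sigma$ be the subgraph on $B_\sigma$, the clauses $\mathsf e_{\sigma,i}$, and the literals $s_\sigma$, $\bar s_{\sigma i}$, $y_{\sigma,k}$, $\bar y_{\sigma,k}$. Draw the ray
$$y_{\sigma,0}\ \bar y_{\sigma,0}\ \mathsf c_{\sigma,0}\ y_{\sigma,1}\ \bar y_{\sigma,1}\ \mathsf c_{\sigma,1}\cdots$$
on a horizontal line, with $\mathsf b_\sigma$ above it. Place each $\mathsf d_{\sigma,k}$ just below the line, between $\bar y_{\sigma,k}$ and $\bar y_{\sigma,k+1}$. Place $s_\sigma$ below all of these. Join it to $\mathsf d_{\sigma,2i}$ by an edge, and to $\mathsf d_{\sigma,2i+1}$ by the path through $\mathsf e_{\sigma,i}$ and $\bar s_{\sigma i}$. This is a plane drawing of $G_\sigma$.

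The graphs $G_\sigma$ are disjoint. The only other edges are the edges $s_\sigma\bar s_\sigma$, and each is a bridge. So every finite subgraph is planar. A countable graph whose finite subgraphs are all planar is planar [7]. This proves Claim 1.

Call $\sigma$ *light* under an assignment if $s_\sigma$ is true and only finitely many $s_{\sigma i}$ are true.

**Claim 2.** Given values of the $s$-variables, the variables $y_{\sigma,k}$ can be set so as to satisfy $B_\sigma$ if and only if $\sigma$ is light.

The clauses $\mathsf b_\sigma$ and $\mathsf c_{\sigma,k}$ together say that, for some $k_0$, the variable $y_{\sigma,k}$ is true exactly when $k\ge k_0$. The clauses $\mathsf d_{\sigma,k}$ then say that $s_\sigma$ is true and that $s_{\sigma i}$ is false whenever $2i+1\ge k_0$. This proves Claim 2.

Suppose now that an assignment $\alpha$ satisfies a maximal set of clauses.

**Claim 3.** If $\sigma$ is not light under $\alpha$, then some setting of the $y_{\sigma,k}$ satisfies every clause of $B_\sigma$ that $\alpha$ satisfies, whatever the values of the $s$-variables.

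If $\alpha$ violates $\mathsf b_\sigma$, make all $y_{\sigma,k}$ false. If it violates some $\mathsf c_{\sigma,k}$, make only $y_{\sigma,k}$ true. In either case, all other clauses of $B_\sigma$ hold regardless of the $s$-variables. In the remaining case, $\alpha$ violates some $\mathsf d_{\sigma,k}$ by Claim 2. Making $y_{\sigma,0},\dots,y_{\sigma,k}$ false then satisfies this clause and loses none, contrary to maximality. This proves Claim 3.

We now change the $s$-variables so that light sequences stay light, satisfied $\mathsf e$-clauses stay satisfied, and a new light sequence or a newly satisfied $\mathsf e$-clause appears.

*Case 1: no sequence is light under $\alpha$.* Make $s_\sigma$ true only for the empty sequence. That sequence becomes light, and all $\mathsf e$-clauses hold.

*Case 2: some $\sigma$ is light under $\alpha$.* Choose $i$ with $s_{\sigma i}$ false, and make this variable true. Light sequences stay light. No $\mathsf e$-clause is lost, because $s_\sigma$ is true. If some $s_{\sigma ij}$ is true, then $\mathsf e_{\sigma i,j}$ is newly satisfied. Otherwise $\sigma i$ becomes light.

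In both cases, reset the $y$-variables by Claim 2 at the sequences that are now light, and by Claim 3 at the others. No satisfied clause is lost. At least one is gained, since by Claim 2, $\alpha$ violates a clause of $B_\tau$ for any newly light $\tau$. This contradicts the maximality of $\alpha$. ∎

### 5.3. Graded preferred semantics

Preferred extensions exist in all AAFs when $n\ge\ell\ge m$ [15, Corollary 7]. Remark 3 of [15] asks whether $\ell\ge m$ and $n\ge m$ suffice. By Theorem 2, they suffice for tame AAFs. In general they do not, for any of the remaining parameters.

**Theorem 6.** Let $\ell>n\ge m$. There is a countable AAF, with only one argument that has infinitely many attackers, whose complete extensions form a strictly increasing chain of order type $\omega$. In particular, it has no preferred extension.

*Proof.* Take disjoint sets $K$, $P_i$, $Q_i$ ($i<\omega$) of sizes $\ell$, $n$, $m$, respectively, and one more argument $z$. Write $X\rightrightarrows X'$ if every member of $X$ attacks every member of $X'$. The attacks are
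$$K\rightrightarrows K\cup Q_i,\qquad P_i\rightrightarrows P_i\cup Q_i\cup\{z\},\qquad Q_i\rightrightarrows P_{i+1}.$$

Arguments with the same attackers are defended by the same sets. So a complete extension contains or misses each of $K$, $P_i$, $Q_i$ as a whole. By conflict-freeness, it misses $K$. If $E\cap K=\emptyset$, then $K\subseteq N_n(E)$. Since $\ell\ge m$, no member of $K$ or of any $Q_i$ then lies in $D^m_n(E)$.

It remains to consider sets $E\subseteq\{z\}\cup\bigcup_iP_i$ that contain or miss each $P_i$. The set $P_i\cup Q_i$ misses $N_n(E)$ if $P_i\subseteq E$, and lies in $N_n(E)$ otherwise. Since $n\ge m$, it follows that:

- $P_0\subseteq D^m_n(E)$ if and only if $P_0\subseteq E$;
- $P_{i+1}\subseteq D^m_n(E)$ if and only if $P_i\cup P_{i+1}\subseteq E$;
- $z\in D^m_n(E)$ if and only if $E$ contains every $P_i$.

A fixed point of $D^m_n$ containing every $P_i$ contains $z$, so it is not conflict-free. The other fixed points of this form are the sets $\bigcup_{i<k}P_i$ with $k<\omega$. They are conflict-free because $n<\ell$, so they are exactly the complete extensions. ∎

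## 6. Summarization, discussion and future work

The existence theorem for graded range related semantics extends from finite sets of attackers to dispersed ones. The table compares the sufficient conditions.

| Semantics | Further assumption | Earlier condition | This paper |
|---|---|---|---|
| $\varepsilon_{stg}^{\ell\eta}$ | none | finitary [15]; finitely many exceptions in the standard situation [13] | wild arguments form a dispersed set |
| $\varepsilon_{rra}^{\ell mn\eta}$ | none | finitary [15] | tame |
| $\varepsilon_{ss}^{\ell mn\eta}$ | a complete extension exists | finitary [15] | tame |
| $\varepsilon_{rrs}^{\ell mn\eta}$ | a stable extension exists | finitary [15] | tame |
| $\varepsilon_{pr}^{\ell mn}$ | $\ell>n\ge m$ | finitary [15] | tame |

Proposition 1 and Theorem 4 give two senses in which tameness is best possible. They do not make it necessary for an individual AAF: a well-founded AAF has a standard stable extension [8], whether or not it is tame.

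For stage semantics we have no characterization analogous to Theorem 4. By Theorem 3 the infinite fan alone is not an obstruction, and by Theorem 5 some obstruction is planar. Determining all of them is left for future work.
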